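\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Truncation and Large-Sample Theory for Deterministic Uniformization in Interval-Censored Multistate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a multistate process is seen only at visit times, its likelihood and the E-step of the expectation--maximization (EM) algorithm can be computed by uniformization, at the price of truncating a Poisson series. \citet{zhu2026} proved that the truncation error is uniformly small, that the algorithm remains approximately monotone, and that the maximizer of the truncated likelihood is consistent and asymptotically normal. That proof treats bridge weights, occupancy times and transition counts separately, and it imports truncation bounds for the score and the Hessian. We prove all five theorems of that paper, under the same conditions, with one elementary lemma and no imported truncation bound. The EM auxiliary function and the score are both posterior averages of sequences that grow at most linearly in the latent event count, and a single centering identity controls the truncation of every such average. The truncated Hessian is never needed. The same argument gives asymptotic normality for consistent fixed points of the truncated EM iteration.
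\end{abstract}

\section{Introduction}

Panel studies record the state of each subject at a few visits and miss whatever happens in between. Continuous-time Markov chains are the usual model for such data \citep{kalbfleisch1985,jackson2011}, and the EM algorithm fits them by treating the unseen paths as missing data \citep{dempster1977,bladt2005}. Uniformization \citep{jensen1953} turns the required transition probabilities and conditional expectations into series indexed by a Poisson event count \citep{hobolth2011,tataru2011}. Any implementation has to truncate these series.

For transition probabilities, it is classical that the truncation error is at most a Poisson tail probability (see \citealp{sherlock2018}). \citet{zhu2026} followed this error through a chain of five theorems, ending with approximate monotonicity of EM, consistency and asymptotic normality. The proofs use four lemmas, together with score and Hessian bounds quoted from \citet{zhu2024}. General results on approximate likelihoods do not remove this work, since they take as hypotheses a bound on the score error \citep{ogden2017} or bounds on both the score and Hessian errors \citep{griebel2019}.

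We replace these separate estimates by one. Truncating the series and renormalizing amounts to conditioning on the event that there are at most $K$ Poisson events. If a posterior average is centered at its truncated value, the retained terms sum to zero, and only a Poisson tail is left. This identity is an elementary property of conditional means. Our contribution is to show that it supplies both of the substantial error bounds in the theory.

The proof becomes simpler in three ways. First, the identity applies directly to the complete-data log-likelihood, so there is no need to compare bridge weights or to distinguish counts from occupancy times. Second, it also applies to the score, which is a posterior average by Fisher's identity (see \citealp{louis1982}). Third, we expand the exact score instead of the truncated one, an idea taken from \citet{ogden2017}, and so never meet the truncated Hessian.

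Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the algorithm. Section~\ref{sec:theory} states the five theorems, numbered as in \citet{zhu2026}, and Section~\ref{sec:discussion} compares the two arguments. Complete proofs follow in the Supplementary Material at the end of this document.

\section{Model Setup}\label{sec:model}

\subsection{Transition model}

Subject $i=1,\ldots,n$ has covariates $x_i$ and follows a time-homogeneous Markov chain $X_i$ on a finite state space, with generator $Q(x_i;\theta)$. The intensity of an allowed transition $r\to s$ is
\[
q_{rs}(x_i;\theta)=\exp(x_i^\top\beta_{rs}),\qquad \theta=(\beta_{rs})\in\Theta,
\]
and all other transitions have intensity zero. The exit rate from state $r$ is $q_r=\sum_{s\ne r}q_{rs}$.

\subsection{Panel observations}

The data are the states $Y_{ij}=X_i(t_{ij})$ at times $t_{i0}<\cdots<t_{im_i}$. When discussing one interval $(i,j)$, and inside sums or maxima over $(i,j)$, we drop the indices and write
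\[
a=Y_{i,j-1},\qquad b=Y_{ij},\qquad t=t_{ij}-t_{i,j-1},\qquad
P_{ab}(\theta)=[e^{tQ(x_i;\theta)}]_{ab}.
\]
The log-likelihood is $\ell_n=\sum_{i,j}\log P_{ab}$, and $M_n=\ell_n/n$.

\section{Truncated Uniformization EM Algorithm}\label{sec:method}

\subsection{Uniformization and truncation}

Fix rates $\lambda=\lambda_i\ge\sup_{\theta\in\Theta}\max_r q_r(x_i;\theta)$ that do not depend on $\theta$. The matrix $R=\mathrm{Id}+Q/\lambda$ is stochastic, and the process can be constructed by taking one step of the chain $R$ at each event of an independent Poisson process of rate $\lambda$. Let $N$ be the number of events in the interval, and put $p_k=P(N=k)=e^{-\lambda t}(\lambda t)^k/k!$. The exact and truncated transition probabilities are
\begin{equation}\label{eq:series}
P_{ab}=\sum_{k\ge0}p_k[R^k]_{ab},\qquad
P_{K,ab}=\sum_{k\le K}p_k[R^k]_{ab}.
\end{equation}
Set $\ell_{n,K}=\sum_{i,j}\log P_{K,ab}$ and $M_{n,K}=\ell_{n,K}/n$. Errors will be measured by the tail probability and the tail mean,
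\[
\rho_K(t)=\sum_{k>K}p_k,\qquad
\kappa_K(t)=\sum_{k>K}kp_k=\lambda t\,\rho_{K-1}(t).
\]
Their maxima over the observed intervals are denoted by $\rho_K$ and $\kappa_K$. Note that $\rho_K\le\kappa_K$.

\subsection{E-step and M-step}

If the path on an interval makes $N_{rs}$ jumps from $r$ to $s$ and spends time $T_r$ in state $r$, its complete-data log-likelihood is
\[
\ell_c(\theta)=\sum_{r\to s\ \mathrm{allowed}}N_{rs}\log q_{rs}(x_i;\theta)-\sum_rT_r\,q_r(x_i;\theta).
\]
The posterior weights of $N$ given the endpoints, and their truncated versions, are
\[
w_k=\frac{p_k[R^k]_{ab}}{P_{ab}}\quad(k\ge0),\qquad
w_{k,K}=\frac{p_k[R^k]_{ab}}{P_{K,ab}}\quad(k\le K).
\]
Whenever truncated weights are used, $K$ is a level at which they are defined, that is, $P_{K,ab}>0$. The exact and truncated auxiliary functions are
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_n(\theta\mid\theta')&=\sum_{i,j}\sum_{k\ge0}w_k(\theta')\,E_{\theta'}\{\ell_c(\theta)\mid a,b,N=k\},\\
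Q_{n,K}(\theta\mid\theta')&=\sum_{i,j}\sum_{k\le K}w_{k,K}(\theta')\,E_{\theta'}\{\ell_c(\theta)\mid a,b,N=k\},
\end{aligned}
\end{equation}
where a conditional expectation with weight zero is taken to be zero. Since $\ell_c$ is linear in $(N_{rs},T_r)$, these agree with the definitions of \citet{zhu2026} in terms of expected counts and occupancy times.

The M-step maximizes $Q_{n,K}(\cdot\mid\theta^{(m)})$ over $\Theta$. For monotonicity we need only that $\theta^{(m+1)}\in\Theta$ satisfies
\begin{equation}\label{eq:mstep}
Q_{n,K}(\theta^{(m+1)}\mid\theta^{(m)})\ge Q_{n,K}(\theta^{(m)}\mid\theta^{(m)}).
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Regularity conditions}

We use the six conditions of \citet{zhu2026}.
\begin{itemize}
\item[(A1)] $\Theta$ is compact, and the true value $\theta_0$ is an interior point.
\item[(A2)] There are constants $B<\infty$ and $c>0$ such that, for all subjects and all $\theta\in\Theta$, allowed transitions satisfy $|\log q_{rs}|\le B$ and observed intervals satisfy $P_{ab}\ge c$. The interval lengths and the numbers $m_i$ are uniformly bounded.
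\item[(A3)] Each $P_{ab}$ depends continuously on $\theta$.
\item[(A4)] $\sup_\Theta|M_n-M|\overset{p}{\to}0$ for a nonrandom function $M$.
\item[(A5)] The only maximizer of $M$ is $\theta_0$.
\item[(A6)] Each $P_{ab}$ is twice continuously differentiable, and the exact likelihood is regular in the usual sense. That is, the information $I(\theta_0)$ is nonsingular, $n^{-1/2}\nabla\ell_n(\theta_0)\Rightarrow\mathcal N(0,I(\theta_0))$, and $-n^{-1}\nabla^2\ell_n$ converges in probability, uniformly near $\theta_0$, to a continuous function with value $I(\theta_0)$ at $\theta_0$.
\end{itemize}
Condition A6 spells out the properties that the original proof draws from its assumption of standard Fisher information regularity. None of the conditions involves truncation. Below, $C$ denotes a constant that may change from line to line and does not depend on $n$, $K$, the parameter values or the rates $\lambda_i$.

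\subsection{EM algorithm theory}

\begin{theorem}[Transition probabilities]\label{thm:P}
Under A2, finite dominating rates $\lambda_i$ exist. For all states $a,b$ and all $\theta\in\Theta$,
\[
0\le P_{ab}(\theta)-P_{K,ab}(\theta)\le\rho_K(t),
\]
and $\rho_K(t)\to0$ as $K\to\infty$.
\end{theorem}

\begin{theorem}[Auxiliary function]\label{thm:Q}
Under A2, for every $\theta^{(m)}\in\Theta$,
\[
\epsilon_K:=\sup_{\theta\in\Theta}\bigl|Q_{n,K}(\theta\mid\theta^{(m)})-Q_n(\theta\mid\theta^{(m)})\bigr|
\le Cn\kappa_K\le C_n\rho_{K-1},
\]
where $C_n=Cn\max_{i,j}\lambda t$. In particular, $\epsilon_K\to0$ as $K\to\infty$.
\end{theorem}

\begin{theorem}[Approximate monotonicity]\label{thm:mono}
Under A2, every update satisfying \eqref{eq:mstep} obeys
\[
\ell_n(\theta^{(m+1)})\ge\ell_n(\theta^{(m)})-2\epsilon_K.
\]
\end{theorem}

\subsection{Asymptotic theory}

Let $\hat\theta_n$ be a measurable maximizer of $M_{n,K_n}$ over $\Theta$. If the design is random, the conditions on $K_n$ below may be read as limits in probability.

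\begin{theorem}[Consistency]\label{thm:cons}
Under A1--A5, if $\rho_{K_n}\to0$, then $\hat\theta_n\overset{p}{\to}\theta_0$.
\end{theorem}

For asymptotic normality, \citet{zhu2026} assumes $\sqrt n\,\eta_{K_n}\to0$, where
\[
\eta_K=\max_{i,j}\max\bigl\{\rho_K(t),\ \ 2d_ut\rho_{K-1}(t),\ \ 4d_ud_vt^2\rho_{K-2}(t)+d_{uv}\lambda t\rho_{K-1}(t)\bigr\}
\]
and $d_u,d_v,d_{uv}$ are the positive constants of the imported derivative bounds. The last term shows that $\kappa_K\le\eta_K/d_{uv}$, so it is enough to work with $\kappa_K$.

\begin{theorem}[Asymptotic normality]\label{thm:an}
Under A1--A6, if $\sqrt n\,\kappa_{K_n}\to0$, and in particular if $\sqrt n\,\eta_{K_n}\to0$, then
\[
\sqrt n\,(\hat\theta_n-\theta_0)\Rightarrow\mathcal N\bigl(0,I(\theta_0)^{-1}\bigr).
\]
\end{theorem}

Theorems~\ref{thm:cons} and~\ref{thm:an} concern the maximizer of the truncated likelihood, whereas the algorithm looks for a fixed point of the truncated EM update. Our proof covers such points as well.

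\begin{corollary}[EM fixed points]\label{cor:em}
Assume the hypotheses of Theorem~\ref{thm:an}. If $\tilde\theta_n$ maximizes $Q_{n,K_n}(\cdot\mid\tilde\theta_n)$ over $\Theta$ and $\tilde\theta_n\overset{p}{\to}\theta_0$, then $\sqrt n\,(\tilde\theta_n-\theta_0)\Rightarrow\mathcal N(0,I(\theta_0)^{-1})$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The simplification lies in Theorems~\ref{thm:Q} and~\ref{thm:an}, which account for most of the original argument. Table~\ref{tab:compare} lists the estimates that are removed or merged. Our proofs of Theorems~\ref{thm:P}, \ref{thm:mono} and~\ref{thm:cons} are the standard tail, Jensen and argmax arguments, essentially as in \citet{zhu2026}. They are included so that no step rests on that paper.

\begin{table}[ht]
\centering
\small
\caption{Truncation estimates behind Theorems~\ref{thm:Q} and~\ref{thm:an}.}\label{tab:compare}
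\begin{tabular}{lll}
\toprule
Quantity & \citet{zhu2026} & This paper\\
\midrule
Bridge weights & total variation lemma & not needed\\
Occupancy times & separate estimate & not needed\\
Transition counts & estimates of retained and tail terms & not needed\\
Auxiliary function & assembled from the three above & Lemma~\ref{lem:key}\\
Score & quoted from \citet{zhu2024} & Lemma~\ref{lem:key}\\
Hessian & quoted from \citet{zhu2024} & not needed\\
\bottomrule
\end{tabular}
\end{table}

Combining the original proof with the argument of \citet{ogden2017} would remove only the last row. The other rows reduce to one lemma because a path with $k$ events contributes $O(k+1)$ both to the complete-data log-likelihood and to the score of the embedded chain. As in the original work, convergence of the EM iterates to a global maximizer is not asserted.

\section*{Supplementary Material}

Section~\ref{sec:key} proves the lemma, Section~\ref{sec:emproofs} proves Theorems~\ref{thm:P}--\ref{thm:mono}, and Section~\ref{sec:asyproofs} proves the large-sample results.

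\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Truncation of a Posterior Average}\label{sec:key}

\begin{lemma}\label{lem:key}
Fix an interval and a parameter value with $P_{K,ab}>0$. If $f_0,f_1,\ldots$ are numbers or vectors with $\|f_k\|\le L(k+1)$, then
\[
\Bigl\|\sum_{k\ge0}w_kf_k-\sum_{k\le K}w_{k,K}f_k\Bigr\|\le\frac{3L\,\kappa_K(t)}{P_{ab}}.
\]
\end{lemma}

\begin{proof}
Let $\bar f=\sum_{k\le K}w_{k,K}f_k$. The two sets of weights are proportional on $k\le K$, so $\sum_{k\le K}w_k(f_k-\bar f)=0$. Hence
\[
\sum_{k\ge0}w_kf_k-\bar f=\sum_{k>K}w_k(f_k-\bar f).
\]
For $k>K$ we have $\|f_k-\bar f\|\le L(k+1)+L(K+1)\le3Lk$ and $w_k\le p_k/P_{ab}$.
\end{proof}

\section{EM Algorithm Theory}\label{sec:emproofs}

\begin{proof}[Proof of Theorem~\ref{thm:P}]
The exit rates are bounded by A2. Since $R$ is stochastic, the $k$th term of \eqref{eq:series} lies in $[0,p_k]$. Summing over $k>K$ gives the bound, which tends to zero because $\sum_kp_k=1$.
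\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
A path has at most $N$ jumps, and its occupancy times add up to $t$. By A2, therefore, $|\ell_c(\theta)|\le C(N+1)$ for all $\theta\in\Theta$. Apply Lemma~\ref{lem:key} at $\theta^{(m)}$ with
\[
f_k=E_{\theta^{(m)}}\{\ell_c(\theta)\mid a,b,N=k\}.
\]
Each interval contributes an error of at most $3C\kappa_K/c$ to \eqref{eq:Q}, and there are $O(n)$ intervals. The second inequality follows from $\kappa_K(t)=\lambda t\rho_{K-1}(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Given its initial state, a path has density $e^{\ell_c(\theta)}$ with respect to counting measure on sequences of allowed transitions and Lebesgue measure on their times. Thus
\[
P_{ab}(\theta)/P_{ab}(\theta')=E_{\theta'}\{e^{\ell_c(\theta)-\ell_c(\theta')}\mid a,b\}.
\]
Taking logarithms, applying Jensen's inequality and summing over intervals gives the inequality of \citet{dempster1977},
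\begin{equation}\label{eq:jensen}
\ell_n(\theta)-\ell_n(\theta')\ge Q_n(\theta\mid\theta')-Q_n(\theta'\mid\theta').
\end{equation}
Take $\theta=\theta^{(m+1)}$ and $\theta'=\theta^{(m)}$. Replacing $Q_n$ by $Q_{n,K}$ changes the right side by at most $2\epsilon_K$ and makes it nonnegative, by \eqref{eq:mstep}.
\end{proof}

\section{Asymptotic Theory}\label{sec:asyproofs}

Throughout this section, $K=K_n$.

\subsection{Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Once $\rho_K\le c/2$, Theorem~\ref{thm:P} gives $P_{K,ab}\ge c/2$ and $0\le\log(P_{ab}/P_{K,ab})\le2\rho_K/c$. Hence $\sup_\Theta|M_{n,K}-M_n|\le C\rho_K$. By the definition of $\hat\theta_n$ and A4,
\[
0\le M(\theta_0)-M(\hat\theta_n)\le2\sup_\Theta|M_{n,K}-M|\overset{p}{\to}0.
\]
By A3 and A4, $M$ is a uniform limit of continuous functions (almost surely, along a subsequence), so it is continuous. By A1 and A5, $M(\theta_0)-M(\theta)$ is then bounded away from zero outside each neighborhood of $\theta_0$. The claim follows.
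\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
Choose $\delta>0$ such that $\Theta$ contains the ball of radius $2\delta$ about $\theta_0$, and let $U$ be the open ball of radius $\delta$ about $\theta_0$.

\emph{The score is a posterior average.} Let $g$ be differentiable, concave, and nonnegative on $\Theta$. For $\theta\in U$ and $\|v\|=\delta$ we have $0\le g(\theta+v)\le g(\theta)+v^\top\nabla g(\theta)$, so $\|\nabla g\|\le g/\delta$ on $U$. Apply this to the concave function $R_{rr}=1-q_r/\lambda$ and, for each allowed transition, to the affine function $B+\log q_{rs}$. The remaining entries of $R$ vanish identically. With $L=\max(1,2B)/\delta$, we obtain
\begin{equation}\label{eq:entries}
\|\nabla R_{rs}\|\le LR_{rs}\qquad\text{on $U$, for all states } r,s.
\end{equation}
Since $[R^k]_{ab}$ is a sum of products of $k$ entries of $R$, the product rule gives $\nabla[R^k]_{ab}=[R^k]_{ab}f_k$ with $\|f_k\|\le Lk$. Because $\sum_kkp_k<\infty$, we may differentiate \eqref{eq:series} term by term:
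\[
\nabla\log P_{ab}=\sum_{k\ge0}w_kf_k,\qquad
\nabla\log P_{K,ab}=\sum_{k\le K}w_{k,K}f_k.
\]
Here $P_{K,ab}>0$ for large $n$, since $\rho_K\le\kappa_K\to0$. Lemma~\ref{lem:key}, summed over intervals, now yields
\begin{equation}\label{eq:score}
\sup_U\|\nabla\ell_n-\nabla\ell_{n,K}\|\le Cn\kappa_K=o(\sqrt n).
\end{equation}

\emph{Expansion of the exact score.} By Theorem~\ref{thm:cons}, $\hat\theta_n\overset{p}{\to}\theta_0$. With probability tending to one, $\hat\theta_n$ lies in $U$ and hence solves $\nabla\ell_{n,K}(\hat\theta_n)=0$. By \eqref{eq:score}, $\nabla\ell_n(\hat\theta_n)=o_p(\sqrt n)$. The fundamental theorem of calculus then gives
\[
J_n\sqrt n\,(\hat\theta_n-\theta_0)=n^{-1/2}\nabla\ell_n(\theta_0)+o_p(1),\qquad
J_n=-\frac1n\int_0^1\nabla^2\ell_n\bigl(\theta_0+u(\hat\theta_n-\theta_0)\bigr)\,du.
\]
By A6 and consistency, $J_n\overset{p}{\to}I(\theta_0)$ and $n^{-1/2}\nabla\ell_n(\theta_0)\Rightarrow\mathcal N(0,I(\theta_0))$. Slutsky's theorem finishes the proof.
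\end{proof}

\subsection{EM fixed points}

\begin{proof}[Proof of Corollary~\ref{cor:em}]
Work on the event $\tilde\theta_n\in U$, and differentiate auxiliary functions in their first argument. By \eqref{eq:jensen}, $\ell_n-Q_n(\cdot\mid\tilde\theta_n)$ has a minimum at $\tilde\theta_n$, while $Q_{n,K}(\cdot\mid\tilde\theta_n)$ has a maximum there. Therefore
\[
\nabla\ell_n(\tilde\theta_n)=\nabla Q_n(\tilde\theta_n\mid\tilde\theta_n)-\nabla Q_{n,K}(\tilde\theta_n\mid\tilde\theta_n).
\]
By \eqref{eq:entries} and A2, $\|\nabla\ell_c\|\le C(N+1)$ on $U$. Lemma~\ref{lem:key}, applied to the conditional means of $\nabla\ell_c$ given $a$, $b$ and $N=k$, bounds the right side by $Cn\kappa_K=o(\sqrt n)$. The expansion of the exact score now applies with $\tilde\theta_n$ in place of $\hat\theta_n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bladt and S{\o}rensen(2005)]{bladt2005}
Bladt, M. and S{\o}rensen, M. (2005). Statistical inference for discretely observed Markov jump processes. \emph{Journal of the Royal Statistical Society, Series B}, 67:395--410.

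\bibitem[Dempster et~al.(1977)]{dempster1977}
Dempster, A.~P., Laird, N.~M., and Rubin, D.~B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{Journal of the Royal Statistical Society, Series B}, 39:1--38.

\bibitem[Griebel et~al.(2019)]{griebel2019}
Griebel, M., Heiss, F., Oettershagen, J., and Weiser, C. (2019). Maximum approximated likelihood estimation. arXiv:1908.04110.

\bibitem[Hobolth and Jensen(2011)]{hobolth2011}
Hobolth, A. and Jensen, J.~L. (2011). Summary statistics for endpoint-conditioned continuous-time Markov chains. \emph{Journal of Applied Probability}, 48:911--924.

\bibitem[Jackson(2011)]{jackson2011}
Jackson, C.~H. (2011). Multi-state models for panel data: the msm package for R. \emph{Journal of Statistical Software}, 38(8):1--28.

\bibitem[Jensen(1953)]{jensen1953}
Jensen, A. (1953). Markoff chains as an aid in the study of Markoff processes. \emph{Skandinavisk Aktuarietidskrift}, 36:87--91.

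\bibitem[Kalbfleisch and Lawless(1985)]{kalbfleisch1985}
Kalbfleisch, J.~D. and Lawless, J.~F. (1985). The analysis of panel data under a Markov assumption. \emph{Journal of the American Statistical Association}, 80:863--871.

\bibitem[Louis(1982)]{louis1982}
Louis, T.~A. (1982). Finding the observed information matrix when using the EM algorithm. \emph{Journal of the Royal Statistical Society, Series B}, 44:226--233.

\bibitem[Ogden(2017)]{ogden2017}
Ogden, H. (2017). On asymptotic validity of naive inference with an approximate likelihood. \emph{Biometrika}, 104:153--164. arXiv:1601.07911.

\bibitem[Sherlock(2018)]{sherlock2018}
Sherlock, C. (2018). Direct statistical inference for finite Markov jump processes via the matrix exponential. arXiv:1809.07110.

\bibitem[Tataru and Hobolth(2011)]{tataru2011}
Tataru, P. and Hobolth, A. (2011). Comparison of methods for calculating conditional expectations of sufficient statistics for continuous time Markov chains. \emph{BMC Bioinformatics}, 12:465.

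\bibitem[Zhu(2026)]{zhu2026}
Zhu, Y. (2026). Deterministic uniformization for estimation and latent trajectory inference in interval-censored multistate transition models. arXiv:2611.04212.

\bibitem[Zhu et~al.(2024)]{zhu2024}
Zhu, Y., Brock, G., and Li, L. (2024). Uniformization and bounded Taylor series in Newton--Raphson method improves computational performance for a multistate transition model estimation and inference. \emph{Statistical Methods in Medical Research}, 33. Cited as quoted in \citet{zhu2026}.

\end{thebibliography}

\end{document}
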